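\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\pmb{x}}

\begin{document}

\title{A Short Hardness Proof for Explainable Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A route is easier to justify if it resembles routes taken in the past.
Aigner, Goerigk, Hartisch, Liers and Miehlich showed that rewarding such
resemblance makes the shortest path problem NP-hard and inapproximable, even
with zero costs, one historic solution and one important edge. Their proof
rests on the theorem of Fortune, Hopcroft and Wyllie on two disjoint directed
paths, which contains all of the difficulty. We give a short proof directly
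from satisfiability. It uses a single operation, distilled from the classical
switch, that adds eight vertices to an arbitrary instance and forbids the
joint use of two chosen edges. As the output is again an instance of the same
problem, the operation can be repeated. No variable gadgets are needed, and
no network of switches has to be analyzed.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

People who have to carry out an optimized plan often want to know why it was
chosen. \citet{aigner2023} propose to answer by precedent: a solution is
explainable if its features are close to those of solutions used in comparable
situations. The distance to these precedents becomes part of the objective.

This can turn an easy problem into a hard one. Suppose that an earlier route
crossed a certain bridge and that the new route should cross it as well. In a
directed network, it is already NP-hard to decide whether this can be done
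without visiting a vertex twice. The usual justification is a citation of
\citet{fhw1980}. However, a path through a given edge is the same thing as two
disjoint paths joined by that edge, so the citation merely restates the claim.
Our aim is a complete proof that can be checked on one page.

\subsection{Our Contributions}

\citet{aigner2023} prove four theorems without naming a main one. We take
their Theorem~5, on shortest paths, as the main theorem, because it concerns
the problem that their paper studies in detail and is the only one that
depends on an intricate construction.

After discussing earlier proofs in Section~\ref{sec:literature}, we recall the
model in Section~\ref{sec:model}. In Section~\ref{sec:discussion} we prove the
main theorem at full strength (Lemma~\ref{lem:pair} and
Theorem~\ref{th:main}), using only the NP-hardness of 3-SAT. The key
observation is that the problem of finding a path through a given edge is
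\emph{closed under forbidding a pair of edges}. For completeness, the section
also contains brief proofs of the other three theorems. These use standard
techniques and are not needed for the main result.
Section~\ref{sec:conclusions} concludes.

\section{Related Literature}\label{sec:literature}

\paragraph{Explainability in Optimization.}
The model and the complexity results proved below are due to
\citet{aigner2023}; our contribution concerns the proofs. The selection of
features for this model is studied by \citet{aigner2025}.

\paragraph{Disjoint Directed Paths.}
The closest earlier work, and the simplest complete proof that we know of, is
the reduction of \citet{fhw1980}; see also \citet{bg2009}. It is built on a
switch with eight external connections. One first determines how two disjoint
paths can cross a switch in opposite directions, and which route then remains
for a third passage. The switches are stacked, and the two paths are followed
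through the stack by induction. The remaining routes are wired into a chain of
variable gadgets and a chain of clause gadgets, and one of the paths is traced
through both chains. \citet{bentert2025} retain this setup, with a more
involved switch, in their extension to paths with congestion.

The forcing mechanism in our Lemma~\ref{lem:pair} is that of
\citet{fhw1980}: the cycle $u_0,p_0,q_0,u_1,p_1,q_1$ below is the core of
their switch. What we change is its use. We wrap it around the terminals of an
arbitrary instance, and this makes the surrounding construction unnecessary.

\paragraph{Paths with Forbidden Pairs.}
\citet{gabow1976} proved that it is NP-hard to find a path containing at most
one member of each of several given pairs; see \citet{kovac2011} for
refinements. Their path selects one literal per clause, and complementary
literals form the forbidden pairs. We use this encoding and repeat its short
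justification.

\section{The Model for Explainable Solutions}\label{sec:model}

We write $[n]=\{1,\dots,n\}$. An instance $I$ has a feasible set $\X(I)$ and a
nominal objective $f^I$. We are also given historic instances $I^i$ with
solutions $\x^i$ and weights $\tilde\lambda_i\in[-1,1]$ for $i\in[N]$, a
feature map $\phi_\X$, a metric $d_\X$ on the features, and a parameter
$\alpha\in(0,1)$. The weighted sum model of \citet{aigner2023} is
\begin{equation}
\min_{\x\in\X(I)}\ \alpha f^I(\x)+(1-\alpha)\sum_{i\in[N]}\tilde\lambda_i\,
d_\X\bigl(\phi_\X(I,\x),\phi_\X(I^i,\x^i)\bigr).
\tag{WS-Exp}\label{ws}
\end{equation}
Suppose that $\X\subseteq\{0,1\}^n$, that costs are linear, and that solutions
are compared by their Hamming distance on a set $E'\subseteq[n]$ of important
elements. Then the model becomes
\begin{equation}
\min_{\x\in\X}\ \alpha\sum_{j\in[n]}c^I_jx_j
+(1-\alpha)\sum_{i\in[N]}\tilde\lambda_i\sum_{j\in E'}|x_j-x^i_j|.
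\tag{WS-Exp$^H$}\label{wsh}
\end{equation}

A problem is \emph{not approximable} if, unless $\mathrm{P}=\mathrm{NP}$, no
polynomial-time algorithm always returns a solution within a finite factor of
the optimum, where the factor may depend on the instance. Such an algorithm
must return a solution of value zero whenever the optimum is zero. For a
nonnegative objective, it therefore suffices to show that deciding whether the
optimum is zero is NP-hard.

Graphs are directed, and the terminals $s$ and $t$ are distinct. A path does
not repeat vertices, and we identify it with its edge set or its incidence
vector.

\begin{example}\label{ex:bridge}
Let $\X$ consist of the $s$-$t$ paths of a graph with a marked edge $e$.
Choose $\pmb{c}^I=\pmb{0}$, $E'=\{e\}$, $N=1$ and $\tilde\lambda_1=1$. As in
\citet{aigner2023}, let $\x^1$ be the incidence vector of $\{e\}$, that is, a
historic trip between the two ends of $e$. The objective of \eqref{wsh} is
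then $(1-\alpha)(1-x_e)$. It is zero if the path contains $e$, and positive
otherwise.
\end{example}

Accordingly, we call a path \emph{good} if it runs from the first terminal of
its graph to the second and contains the marked edge.

\section{Complexity Discussion}\label{sec:discussion}

We begin with the operation that forbids one pair of edges.

\begin{lemma}\label{lem:pair}
Let $G=(V,E)$ have terminals $s,t$ and marked edge $e$, and let $f_0,f_1$ be
two further edges. By adding eight vertices, we can construct in polynomial
time a graph $\hat G$ with terminals $\hat s,\hat t$, in which $E$ is
identified with a subset of the edges and $e$ is still marked, such that
\[
\{\hat P\cap E:\hat P\text{ is good in }\hat G\}
=\{P:P\text{ is good in }G,\ \{f_0,f_1\}\not\subseteq P\}.
\]
\end{lemma}

\begin{proof}
For $i\in\{0,1\}$, subdivide $f_i$ twice, and let the middle edge $(p_i,q_i)$
keep the name $f_i$. Add vertices $\hat s,\hat t,u_0,u_1$ and the
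\emph{outer} edges
\[
\hat s\to u_i\to p_i\to s
\qquad\text{and}\qquad
t\to q_i\to u_{1-i}\to\hat t
\qquad(i\in\{0,1\}).
\]
If a good path $P$ of $G$ avoids $f_i$, then its subdivision $R$ avoids $p_i$
and $q_i$. Hence
\begin{equation}\label{eq:form}
\hat s,\ u_i,\ p_i,\ R,\ q_i,\ u_{1-i},\ \hat t
\end{equation}
is a good path of $\hat G$, and its intersection with $E$ is $P$.

It remains to show that every good path $\hat P$ of $\hat G$ arises in this
way. By symmetry, assume that $\hat P$ starts with $\hat s,u_0$.
\begin{enumerate}
\item The successors of $u_0$ are $p_0$ and $\hat t$. As $\hat P$ contains
$e$, it continues to $p_0$.
\item The predecessors of $\hat t$ are $u_0$ and $u_1$, and those of $u_1$ are
$\hat s$ and $q_0$. As $\hat P$ has already left $u_0$ and $\hat s$, it ends
with $q_0,u_1,\hat t$.
\item If $\hat P$ used $f_0=(p_0,q_0)$, it would equal
$\hat s,u_0,p_0,q_0,u_1,\hat t$ and miss $e$. So it uses $(p_0,s)$, the only
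other edge leaving $p_0$, and $(t,q_0)$, the only other edge entering $q_0$.
\end{enumerate}
Thus $\hat P$ has the form \eqref{eq:form} with $i=0$, where $R$ is an $s$-$t$
path that contains $e$ and avoids $f_0$, $u_0$ and $u_1$. Every outer edge
meets $\{u_0,u_1\}$, enters $s$, or leaves $t$, so $R$ uses no outer edge.
Therefore $R$ is the subdivision of a good path of $G$ that avoids $f_0$.
\end{proof}

The lemma assumes nothing about the structure of $G$, and every edge keeps its
name. We may therefore apply it to its own output, even if the next pair
overlaps an earlier one. This yields the main theorem.

\begin{theorem}[{\citealp[Theorem~5]{aigner2023}}]\label{th:main}
For $s$-$t$ paths in directed graphs, the special case of \eqref{wsh} with
$N=1$, $\tilde\lambda_1\ge0$, $|E'|=1$ and $\pmb{c}^I=\pmb{0}$ is NP-hard and
not approximable.
\end{theorem}

\begin{proof}
We reduce from 3-SAT, the NP-complete problem of deciding whether clauses
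$C_1,\dots,C_m$, each having one to three literals, can be satisfied
simultaneously \citep{karp1972}. This is the case exactly if we can select one
literal from each clause without selecting two complementary literals.

Take vertices $s=v_0,v_1,\dots,v_m,t$ and the marked edge $e=(v_m,t)$. For
each $j\in[m]$ and each literal $\ell\in C_j$, join $v_{j-1}$ to $v_j$ by a
new path of length two, and call its first edge $f_{j,\ell}$. The good paths
correspond to the selections of one literal per clause. Hence the formula is
satisfiable if and only if some good path contains none of the $O(m^2)$ pairs
$\{f_{j,\ell},f_{k,\neg\ell}\}$.

Apply Lemma~\ref{lem:pair} once for each of these pairs. In terms of the
original edges, each application removes exactly those good paths that contain
both edges of its pair. We obtain, in polynomial time, a graph with $O(m^2)$
vertices that has a good path if and only if the formula is satisfiable. In
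either case it has some path between its terminals, namely $\hat s,u_0,\hat t$
from the last application, or any selection if there are no pairs. With the
data of Example~\ref{ex:bridge}, problem \eqref{wsh} is thus feasible, and its
optimum is zero if and only if the formula is satisfiable.
\end{proof}

Note that we never had to follow a path through the final graph. The only
inspection of edges takes place in Lemma~\ref{lem:pair}, next to the
terminals. The hardness of two disjoint directed paths \citep{fhw1980} is now
a consequence: for $e=(a,b)$, a good path exists exactly if there are
vertex-disjoint paths from the first terminal to $a$ and from $b$ to the
second terminal.

We turn to the other three theorems. The first was originally derived from the
partition problem. It also follows from the selection problem above by the
standard device of storing equations in digits, as in \citet{karp1972}.

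\begin{theorem}[{\citealp[Theorem~2]{aigner2023}}]
The special case of \eqref{ws} with $\X(I)=\{0,1\}^n$, $f^I=0$, $N=1$, one
real-valued affine feature and $d_\X(y,z)=|y-z|$ is NP-hard and not
approximable.
\end{theorem}

\begin{proof}
Given a 3-SAT formula, take a binary variable $x_{j,\ell}$ for each
$\ell\in C_j$, and a binary slack variable $x_F$ for each complementary pair
$F=\{(j,\ell),(k,\neg\ell)\}$. The formula is satisfiable exactly if the
affine functions
\[
\sum_{\ell\in C_j}x_{j,\ell}-1\quad(\text{for all }j),
\qquad
x_{j,\ell}+x_{k,\neg\ell}+x_F-1\quad(\text{for all }F)
\]
have a common binary zero. Call them $g_1,\dots,g_r$, and put
$\phi_\X(I,\x)=\sum_{h\in[r]}3^{h-1}g_h(\x)$. The coefficients have polynomial
encoding length. Each $g_h(\x)$ lies in $\{-1,0,1,2\}$, so if $h$ is the first
index with $g_h(\x)\ne0$, then $\phi_\X(I,\x)$ is not divisible by $3^h$.
Hence the feature vanishes exactly at the common zeros. Choose
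$\tilde\lambda_1=1$ and a historic instance whose feature is identically zero.
The objective is $(1-\alpha)|\phi_\X(I,\x)|$, and its minimum is zero if and
only if the formula is satisfiable.
\end{proof}

For the first tractable case, we only condense the original argument.

\begin{theorem}[{\citealp[Theorem~3]{aigner2023}}]
If arbitrary linear functions can be minimized over $\X\subseteq\{0,1\}^n$ in
polynomial time, then so can the objective of \eqref{wsh}.
\end{theorem}

\begin{proof}
For binary values we have $|x_j-x^i_j|=x^i_j+(1-2x^i_j)x_j$. After this
substitution, the objective is linear in $\x$ up to an additive constant.
\end{proof}

This covers spanning trees and paths in acyclic digraphs. The last result
concerns edge progressions, which may repeat vertices and edges. Costs are
paid for every traversal, whereas the Hamming distance only records whether an
edge occurs. The original proof enumerates ordered subsets of $E'$. We use
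subsets as states instead, in the manner of \citet{heldkarp1962}.

\begin{theorem}[{\citealp[Theorem~6]{aigner2023}}]
Suppose that $G=(V,E)$ has no cycle of negative $\pmb{c}^I$-cost. For constant
$|E'|$, an $s$-$t$ edge progression that is optimal for \eqref{wsh} can be
found in polynomial time.
\end{theorem}

\begin{proof}
Form a graph on $V\times2^{E'}$. For each $f=(v,w)\in E$ and each
$S\subseteq E'$, it has an edge of cost $c^I_f$ from $(v,S)$ to
$(w,S\cup(\{f\}\cap E'))$. Its progressions from $(s,\emptyset)$ to $(t,S)$
correspond, with equal costs, to the $s$-$t$ progressions of $G$ whose set of
important edges is exactly $S$. Its cycles project to closed progressions of
$G$, so none of them is negative. One run of the Bellman--Ford algorithm
therefore finds a cheapest progression for every attainable $S$. The second
term of \eqref{wsh} depends only on $S$, so the best of these at most
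$2^{|E'|}$ candidates is optimal.
\end{proof}

\section{Conclusions and Outlook}\label{sec:conclusions}

One prescribed edge allows a directed path problem to simulate any number of
forbidden pairs, at a price of eight vertices per pair. This fact alone
accounts for the hardness of explainable shortest paths and of two disjoint
directed paths. Since we dispense with variable gadgets, our graph can have
quadratic size, whereas the classical one has linear size. This does not
affect the theorem, and the size is linear if every variable occurs a bounded
number of times. Because Lemma~\ref{lem:pair} holds for arbitrary graphs and
describes all good paths, it may also help to transfer other results on
forbidden pairs to explainable routing.

\begin{thebibliography}{9}

\bibitem[Aigner et~al.(2023)]{aigner2023}
Aigner, K.-M., Goerigk, M., Hartisch, M., Liers, F., and Miehlich, A. (2023).
A framework for data-driven explainability in mathematical optimization.
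arXiv:2308.08309.

\bibitem[Aigner et~al.(2025)]{aigner2025}
Aigner, K.-M., Goerigk, M., Hartisch, M., Liers, F., Miehlich, A., and
R\"osel, F. (2025). Feature selection for data-driven explainable
optimization. arXiv:2504.12184.

\bibitem[Bang-Jensen and Gutin(2009)]{bg2009}
Bang-Jensen, J., and Gutin, G. (2009). \emph{Digraphs: Theory, Algorithms and
Applications} (2nd ed.). Springer.

\bibitem[Bentert et~al.(2025)]{bentert2025}
Bentert, M., Cavallaro, D., Heindl, A., Kawarabayashi, K., Kreutzer, S., and
Schr\"oder, J. (2025). The directed disjoint paths problem with congestion.
arXiv:2507.12096.

\bibitem[Fortune et~al.(1980)]{fhw1980}
Fortune, S., Hopcroft, J., and Wyllie, J. (1980). The directed subgraph
homeomorphism problem. \emph{Theoretical Computer Science}, 10(2), 111--121.

\bibitem[Gabow et~al.(1976)]{gabow1976}
Gabow, H.~N., Maheshwari, S.~N., and Osterweil, L.~J. (1976). On two problems
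in the generation of program test paths. \emph{IEEE Transactions on Software
Engineering}, 2(3), 227--231.

\bibitem[Held and Karp(1962)]{heldkarp1962}
Held, M., and Karp, R.~M. (1962). A dynamic programming approach to sequencing
problems. \emph{Journal of the Society for Industrial and Applied
Mathematics}, 10(1), 196--210.

\bibitem[Karp(1972)]{karp1972}
Karp, R.~M. (1972). Reducibility among combinatorial problems. In
\emph{Complexity of Computer Computations} (pp.~85--103). Plenum Press.

\bibitem[Kov\'a\v{c}(2011)]{kovac2011}
Kov\'a\v{c}, J. (2011). Complexity of the path avoiding forbidden pairs
problem revisited. arXiv:1111.3996.

\end{thebibliography}

\end{document}
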